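\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}
\newtheorem*{restated}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Dl}{\mathrm{D}^{\mathrm{lin}}}
\newcommand{\Rl}{\mathrm{R}^{\mathrm{lin}}}
\newcommand{\sink}{\mathrm{SINK}}
\newcommand{\clip}{\mathrm{clip}}

\title{Nearly Tight Query Bounds for Finding\\ the Active Gates of a Sparse Neural Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural set is a collection of threshold gates on the same $n$ Boolean variables. Uchizawa and Abe built their energy-efficient circuits from selective neural sets, in which at most one gate is active on any input. We ask how many threshold queries it takes to find out which gate is active.

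For sets of polynomial size, the worst-case answer is $\Theta(n)$ for deterministic algorithms and $\widetilde\Theta(\sqrt n)$ for randomized ones. More generally, suppose that at most $e$ out of $s$ gates are active on each input. We prove that a randomized linear decision tree of depth $O(\sqrt{en}\,\log^{3/2}n\,\log s)$ finds all the active gates. The weights may be arbitrary real numbers, and no margin is assumed. For $e\le n/(50\ln n)$ we prove a lower bound of $\Omega(\sqrt{en/\log n})$, even for polynomial size and weight one. For circuits that stack $d$ such sets with inhibitory wires, the corresponding bound is $\widetilde\Theta(\sqrt{edn})$.

The lower bounds also give an explicit function that needs randomized linear decision trees of polynomial depth, although its deterministic communication complexity is $O(\log^2 n)$ under every partition of the variables.
\end{abstract}

\section{Introduction}

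\noindent{\bf Background}.
The energy of a threshold circuit is the largest number of its gates that output one on a single input. Uchizawa, Douglas and Maass~\cite{UDM} introduced this measure to model sparse neural activity. They showed that a linear decision tree of depth $k$ can be turned into a circuit of size $O(2^k)$ and energy $O(k)$. So if a few adaptively chosen threshold gates decide a function, then the function has a sparsely active circuit.

Uchizawa and Abe~\cite{UA} proved a result that points in the converse direction. If a circuit has size $s$, depth $d$, energy $e$ and weight $w$, then the logarithm of the rank of its communication matrix is $O(ed\log(swn))$. As far as rank can tell, a shallow and sparsely active circuit thus behaves like a shallow tree with small weights. To show that their inequality is tight, they introduced \emph{selective neural sets}: sets of threshold gates on common inputs of which at most one is ever active.

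Is a sparsely active circuit then a shallow decision tree in disguise? The question already arises for a single selective set.

\begin{quote}
Given $s$ threshold gates of which at most one is active on any input in $\cube$, how many threshold queries are needed to find the active one?
\end{quote}

\noindent The queries may use gates outside the set. This is the problem of routing an input to the relevant neurons of a sparse layer. Routing by hashing has been analyzed for networks designed together with their router~\cite{BDPRW}, and sparsity alone has been used as a hypothesis for learning~\cite{ADKM}. We ask whether sparsity alone guarantees that a cheap router exists.

There are at most $s+1$ possible answers, so one might hope for about $\log s$ queries. Yet we know of no earlier general upper bound below the trivial $\min\{s,n\}$. The point location algorithm of Hopkins, Kane, Lovett and Mahajan~\cite{HKLM} uses $O(n\log^2n\log s)$ queries. This is nearly optimal for real inputs and arbitrary halfspaces, but saves nothing on the Boolean cube. On the other side, the lower bounds for linear decision trees and lists in~\cite{GT,Nisan,CMMS} work with a partition of the variables between two parties. By the theorem of Uchizawa and Abe, a selective set of polynomial size and weight has small rank under every such partition.

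\smallskip
\noindent{\bf Our Results for Neural Sets}.
We answer the question up to logarithmic factors. The energy of a neural set is the largest number of its gates that are active together. Our main result is that sparsity always gives a quadratic saving.

\begin{theorem}\label{thm:upper}
Let $n,s\ge2$ and $e\ge1$. For every neural set on $n$ variables with size $s$, energy at most $e$ and arbitrary real weights, there is a randomized linear decision tree of depth
\[
O\bigl(\sqrt{en}\,\log^{3/2}n\,\log s\bigr)
\]
that, on every input, outputs the set of active gates with probability at least $2/3$. Each query is a conjunction of literals or a gate of the set.
\end{theorem}

The saving cannot be improved, even if we allow arbitrary queries and only ask whether some gate is active. Let $f_S$ be the disjunction of the gates in $S$. Let $\Dl$ and $\Rl$ denote the deterministic and the bounded-error randomized depth of linear decision trees.

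\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $z$ be an integer with $1\le z\le n/(50\ln n)$. There is a neural set $S$ of size at most $n^3$, consisting of conjunctions of literals, such that $S$ is a union of $z$ selective sets and
\[
\Rl(f_S)=\Omega\bigl(\sqrt{zn/\log n}\bigr).
\]
In particular, $S$ has weight one and energy at most $z$.
\end{theorem}

Without randomness, sparsity may save no more than a constant factor.

\begin{theorem}\label{thm:det}
For all sufficiently large $n$, there is a selective neural set $S$ of size $2n^2$ and weight one such that $\Dl(f_S)>n/100$.
\end{theorem}

Most of the work goes into Theorem~\ref{thm:upper}. If the gates are pairwise contradictory conjunctions, a birthday argument shows that some variable occurs in an $\Omega(1/\sqrt n)$ fraction of them, and one can branch on that variable. Square-root trade-offs of this kind are familiar from DNF learning~\cite{Bshouty,HKSS}. Two disjoint halfspaces, however, need not conflict on any one variable, and a general halfspace is not eliminated by reading one bit.

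We replace the birthday argument by a \emph{superposition lemma}. Suppose that, under some input distribution, no single variable says much about which gate is active. The lemma then combines the typical inputs of many different gates into one input that activates them simultaneously, contradicting sparsity. Hence there is always an informative variable to read.

\smallskip
\noindent{\bf Our Results for Threshold Circuits}.
Adding an output gate to the set in Theorem~\ref{thm:det} gives a circuit of depth two, energy two, weight one and quadratic size whose linear decision trees have linear depth. So the simulation of~\cite{UDM} cannot be reversed with respect to tree depth.

Our randomized bounds extend to the architecture used in~\cite{UA}. Call a circuit \emph{$e$-stacked} if the wires between its non-output gates have non-positive weights, and deleting these wires turns each level below the output into a neural set of energy at most $e$. Every depth-two circuit of energy $e$ is $e$-stacked.

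\begin{theorem}\label{thm:circuits}
Let $d\ge2$ and $e\ge1$. If $f$ has an $e$-stacked circuit of size $s$ and depth $d$, then
\[
\Rl(f)=O\bigl(\sqrt{edn}\,\log^{3/2}n\,\log s\bigr).
\]
If $n$ is sufficiently large and $ed\le n/(50\ln n)$, then some $e$-stacked circuit of size at most $n^3+1$, depth at most $d$, energy at most $e+1$ and weight one computes a function $f$ with $\Rl(f)=\Omega(\sqrt{edn/\log n})$.
\end{theorem}

Depth and energy enter through their product, as they do in the rank bound of~\cite{UA}.

The hard sets above are chosen at random, but they yield an explicit example. The function $\sink_m$, studied by Chattopadhyay, Mande and Sherif~\cite{CMS}, takes the $\binom m2$ edge directions of a tournament and asks whether some vertex has no outgoing edge.

\begin{corollary}\label{cor:sink}
We have $\Rl(\sink_m)=\Omega(m^{1/5}/\sqrt{\log m})$, whereas $\sink_m$ has deterministic communication complexity $O(\log^2m)$ under every partition of its variables.
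\end{corollary}

Thus lower bounds obtained by splitting the variables between two communicating parties~\cite{Nisan} can be exponentially weaker than the truth, whichever partition is chosen.

\smallskip
\noindent{\bf Organization}.
Section~\ref{sec:prelim} fixes the models and lists the standard facts we use. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:circuits} treats circuits, and Section~\ref{sec:concl} states what remains open. Three short proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and use $\log$ and $\ln$ for the binary and natural logarithms. The letter $e$ always denotes energy. The notation $\widetilde\Theta$ hides factors polylogarithmic in $n$.

\subsection{Circuit Model}

A \emph{threshold gate} on $x\in\cube$ computes $\ind{\ip wx\ge\theta}$, where $w\in\mathbb R^n$ and $\theta\in\mathbb R$. It is \emph{active} on $x$ if it outputs one. A \emph{neural set} is a finite collection of such gates. Its \emph{size} is the number of gates, and its \emph{energy} is the maximum over $x\in\cube$ of the number of active gates. It is \emph{selective} if its energy is at most one.

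In a \emph{threshold circuit}, a gate may read both input variables and earlier gates. Its level is the length of a longest path to it from an input. The depth of the circuit is the level of its output gate, and size and energy count all gates. A set or circuit has \emph{weight one} if all its weights lie in $\{-1,0,1\}$. As in~\cite{UA}, this does not restrict the thresholds.

\subsection{Linear Decision Trees and Known Facts}

A \emph{linear decision tree} is a binary decision tree whose internal nodes query threshold gates on $x$. A randomized tree of depth $k$ is a distribution over trees of depth at most $k$. We let $\Dl(f)$ be the least depth of a tree computing $f$, and $\Rl(f)$ the least depth of a randomized tree that is correct with probability at least $2/3$ on each input. Only queries are counted; we make no claim about the time needed to choose them.

Let $\nu$ be the uniform distribution on $\cube$. A \emph{$k$-cell} is a subset of $\cube$ on which $k$ given threshold gates are all active. Constants and negations of threshold gates are threshold gates, so the inputs reaching a leaf of a tree of depth at most $k$ form a $k$-cell.

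\begin{fact}[see~\cite{Muroga}]\label{fact:count}
For $n\ge2$ there are at most $2^{n^2}$ threshold functions on $\cube$. Hence there are at most $2^{kn^2}$ different $k$-cells.
\end{fact}

\begin{fact}[see~\cite{BLM}]\label{fact:conc}
(i) If $A,A'\subseteq\cube$ are at Hamming distance at least $t$, then $\nu(A)\nu(A')\le\exp(-t^2/n)$.

(ii) (Efron--Stein) Let $Z$ be a function of finitely many independent random variables, and let $Z_i$ be any function of all but the $i$th of them. Then $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$.
\end{fact}

\begin{fact}[\cite{Yannakakis}]\label{fact:yan}
If the ones of a Boolean matrix can be partitioned into $m\ge2$ rectangles, its deterministic communication complexity is $O(\log^2m)$.
\end{fact}

\section{Upper Bound for Neural Sets}\label{sec:upper}

We first construct a point of the solid cube that lies in many halfspaces, and round it to a vertex. We then use this to show that a Bayesian search always has a useful variable to read.

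\subsection{Superposing Inputs}

A point of $[0,1]^J$, where $J\subseteq[n]$, is \emph{tame} if each coordinate lies in $\{0,1\}\cup[\frac1{2n},1-\frac1{2n}]$. Tame points can be rounded at a logarithmic loss.

\begin{lemma}\label{lem:round}
If a tame point $y\in[0,1]^J$ lies in $M$ members of a list of closed halfspaces, then some point of $\{0,1\}^J$ lies in at least $M/(12(\lceil\log n\rceil+1))$ of them.
\end{lemma}

The proof is in the Appendix. In the next lemma, $q$ will be the mean of the input and $r_g$ its mean given that gate $g$ is active.

\begin{lemma}[Superposition]\label{lem:super}
There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge2$, $K\in[n]$, $\delta=c/\sqrt{Kn}$, $J\subseteq[n]$ and $q\in[1/n,1/2]^J$. Let $\pi$ be a distribution on a finite set $U$ with $0<\pi_g\le\delta$ for all $g$. For each $g\in U$, let $w_g\in\mathbb R^J$ and $r_g\in[0,1]^J$. Suppose that
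\begin{equation}\label{eq:hell}
\E_{g\sim\pi}\bigl(\sqrt{r_{gj}}-\sqrt{q_j}\bigr)^2\le\delta q_j\qquad\text{for every }j\in J.
\end{equation}
Then there is a tame $y\in[0,1]^J$ such that $\ip{w_g}{y}\ge\ip{w_g}{r_g}$ for at least $K/5$ elements $g\in U$.
\end{lemma}

We sample $K$ gates and let each of them move $y$ away from $q$ in its own favor. Small moves are added with random signs, so that they disturb the other gates symmetrically. Large moves are rare enough that they seldom collide, but they have no such symmetry. We therefore cancel their mean and give every gate a reserve that absorbs their fluctuation.

\begin{proof}
We call the elements of $U$ gates. The constants hidden in $O(\cdot)$ are absolute and independent of $c$, and we take $c$ sufficiently small. Note that $K\delta\le c$ and $Kn\delta^2=c^2$.

\smallskip
\noindent\emph{Step 1: large moves.}
Say that $g$ \emph{claims} $j$ if $|r_{gj}-q_j|>q_j/100$, and let $L_g$ be the set of coordinates claimed by $g$. For $j\in L_g$ define
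\[
t_{gj}=\begin{cases}\lceil nr_{gj}\rceil/n&\text{if }w_{gj}>0,\\0&\text{otherwise,}\end{cases}
\qquad u_{gj}=t_{gj}+2q_j.
\]
Then $w_{gj}t_{gj}\ge w_{gj}r_{gj}$, and $u_{gj}\le r_{gj}+3q_j$ because $q_j\ge1/n$. For $j\notin L_g$ put $u_{gj}=0$.

Let $\alpha=(\sqrt{r_{gj}}-\sqrt{q_j})^2$. If $j\in L_g$, then $|\sqrt{r_{gj}/q_j}-1|>\sqrt{1.01}-1$. Hence $q_j=O(\alpha)$ and $r_{gj}\le2q_j+2\alpha=O(\alpha)$. If $j\notin L_g$, then $(r_{gj}-q_j)^2=\alpha(\sqrt{r_{gj}}+\sqrt{q_j})^2\le5\alpha q_j$. So~\eqref{eq:hell} gives, for every $j$,
\begin{equation}\label{eq:moments}
\Pr_g[j\in L_g]=O(\delta),\qquad
\E_g u_{gj}=O(\delta)q_j,\qquad
\E_g\bigl[(r_{gj}-q_j)^2\ind{j\notin L_g}\bigr]\le5\delta q_j^2.
\end{equation}

\noindent\emph{Step 2: reserves and prices.}
Put $a_{gj}=|w_{gj}|\ind{j\notin L_g}$. The following claim chooses a scale $\Lambda_g$ for each gate. It is the reason that the magnitudes of the weights play no role.

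\begin{claim}\label{clm:prices}
There are numbers $\beta_{gj}\in[0,1]$ and $P_j\ge0$ such that, with $\Lambda_g=\sum_ja_{gj}q_j\beta_{gj}$,
\begin{enumerate}
\item[(i)] $\E_g\beta_{gj}^2\le1/K$ for every $j$;
\item[(ii)] $\sum_jP_jq_j\le K$;
\item[(iii)] $a_{gj}\le\Lambda_gP_j\beta_{gj}$ whenever $\beta_{gj}<1$.
\end{enumerate}
\end{claim}

The claim is proved in the Appendix with a convex program in the style of Eisenberg and Gale~\cite{EG}. Observe that $\Lambda_g=0$ forces $a_{gj}=0$ for all $j$.

Let $\kappa_g=\sum_jP_ju_{gj}$, and call $g$ \emph{cheap} if $\kappa_g\le\sqrt c$. By~\eqref{eq:moments} and (ii), $\E_g\kappa_g=O(c)$. So a random gate is cheap with probability $1-O(\sqrt c)$.

\smallskip
\noindent\emph{Step 3: the point $y$.}
A coordinate $j$ is \emph{free} for a list $\sigma$ of gates if no cheap member of $\sigma$ claims it. Define
\[
F_j(\sigma)=\begin{cases}
b_j&\text{if $j$ is free for $\sigma$},\\
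\max\{t_{hj}: h\in\sigma,\ h\text{ cheap},\ j\in L_h\}&\text{otherwise}.
\end{cases}
\]
The constant $b_j$ is chosen so that
\begin{equation}\label{eq:unbiased}
\E F_j(\sigma)=q_j\quad\text{when $\sigma$ consists of $K-1$ independent samples from $\pi$}.
\end{equation}
For such a list, \eqref{eq:moments} shows that the second case has probability $O(c)$ and contributes $O(c)q_j$ to the mean. Thus $b_j$ exists, and $|b_j-q_j|=O(c)q_j\le q_j/4$. It follows that
\begin{equation}\label{eq:lip}
\text{inserting a gate $h$ into any list changes $F_j$ by at most $u_{hj}\ind{h\text{ is cheap}}$.}
\end{equation}

The small move of $g$ in coordinate $j$ is
\[
v_{gj}=\operatorname{sgn}(w_{gj})\Bigl(2|r_{gj}-q_j|\,\ind{j\notin L_g}+\frac{q_j\beta_{gj}}{100}\Bigr).
\]
By~\eqref{eq:moments} and (i),
\begin{equation}\label{eq:small}
|v_{gj}|\le0.03\,q_j\qquad\text{and}\qquad K\,\E_gv_{gj}^2\le(40c+2\cdot10^{-4})\,q_j^2.
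\end{equation}
Let $\clip_j$ map a real number to the nearest point of $[-q_j/4,q_j/4]$. This function is odd and nondecreasing. Draw $g_1,\dots,g_K$ from $\pi$ and uniform signs $\varepsilon_1,\dots,\varepsilon_K$, all independently, and set
\[
y_j=F_j(g_1,\dots,g_K)+\ind{j\text{ is free for }(g_1,\dots,g_K)}\cdot\clip_j\Bigl(\sum_{i=1}^K\varepsilon_iv_{g_ij}\Bigr).
\]
A free coordinate of $y$ lies in $[q_j/2,3q_j/2]$, and any other is a multiple of $1/n$ in $[0,1]$. So $y$ is always tame.

Call $i\in[K]$ \emph{successful} if $g_i$ occurs only once in the sample and $\ip{w_{g_i}}{y}\ge\ip{w_{g_i}}{r_{g_i}}$. We will show that the index $1$ is successful with probability at least $1/5$. By symmetry, the expected number of successful indices is then at least $K/5$, and the lemma follows.

\smallskip
\noindent\emph{Step 4: three likely events.}
Write $g=g_1$, $\sigma=(g_2,\dots,g_K)$ and $R_j=\sum_{i\ge2}\varepsilon_iv_{g_ij}$. Call $j$ \emph{good} if it is free for $\sigma$ and $|R_j|\le q_j/5$. Put
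\[
X=\sum_{j\notin L_g}w_{gj}\bigl(F_j(\sigma)-q_j\bigr),\qquad
V=\sum_{j\notin L_g}w_{gj}v_{gj}=2\sum_{j}a_{gj}|r_{gj}-q_j|+\frac{\Lambda_g}{100}.
\]
Consider the following events.
\begin{itemize}
\item[$E_1$:] $g$ is cheap, $g$ does not occur in $\sigma$, and $L_g\cap L_h=\emptyset$ for every $h\in\sigma$.
\item[$E_2$:] $X\ge-\Lambda_g/200$.
\item[$E_3$:] $\sum_{j\notin L_g,\ j\text{ good}}w_{gj}v_{gj}\ge V/2$.
\end{itemize}

By Step 2, \eqref{eq:moments} and a union bound, $E_1$ fails with probability at most $O(\sqrt c)+K\delta+O(Kn\delta^2)=O(\sqrt c)$.

For $E_2$, write $X=X_1+X_2$, where $X_1$ collects the terms with $\beta_{gj}=1$. If $\Lambda_g=0$, both parts vanish, and we read $X_1/\Lambda_g$ and $X_2/\Lambda_g$ as zero. By~\eqref{eq:lip} we have $\E|F_j(\sigma)-q_j|\le|b_j-q_j|+K\E_hu_{hj}=O(c)q_j$. Hence
\[
\E\bigl[\,|X_1|\bigm|g\bigr]\le O(c)\sum_{j:\,\beta_{gj}=1}a_{gj}q_j\le O(c)\Lambda_g.
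\]
Given $g$, the variable $X_2$ has mean zero by~\eqref{eq:unbiased}. By~\eqref{eq:lip} and (iii), deleting a member $h$ of $\sigma$ changes $X_2$ by at most $\ind{h\text{ is cheap}}\,\Lambda_g\sum_jP_ju_{hj}\beta_{gj}$. We apply Fact~\ref{fact:conc}(ii) and average over $g$, obtaining
\[
\E(X_2/\Lambda_g)^2
\le K\,\E_h\Bigl[\ind{h\text{ is cheap}}\;\E_g\Bigl(\sum_jP_ju_{hj}\beta_{gj}\Bigr)^2\Bigr]
\le\E_h\bigl[\ind{h\text{ is cheap}}\,\kappa_h^2\bigr]\le c.
\]
The middle step uses Minkowski's inequality and (i). By Markov's inequality, $E_2$ fails with probability $O(c)$.

For $E_3$, note that whether $j$ is good is independent of $g$. By~\eqref{eq:moments}, \eqref{eq:small} and Chebyshev's inequality, $j$ fails to be good with probability at most $0.005+O(c)$. All terms of $V$ are nonnegative. Markov's inequality, applied for each fixed $g$, shows that $E_3$ fails with probability at most $0.01+O(c)$.

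For small enough $c$, the three events therefore hold together with probability at least $4/5$.

\smallskip
\noindent\emph{Step 5: symmetry.}
Define
\[
Y(R)=\sum_{j\notin L_g,\ j\text{ free for }\sigma}w_{gj}\,\clip_j(v_{gj}+R_j).
\]
Coordinate $j$ contributes $w_{gj}\bigl(\clip_j(R_j+v_{gj})-\clip_j(R_j-v_{gj})\bigr)$ to $Y(R)+Y(-R)$. This is nonnegative because $w_{gj}$ and $v_{gj}$ have the same sign. If $j$ is good, no clipping occurs by~\eqref{eq:small}, and the contribution is $2w_{gj}v_{gj}$. So on $E_3$, at least one of $Y(R)$ and $Y(-R)$ is at least $V/2$.

The three events are unchanged when $\varepsilon_2,\dots,\varepsilon_K$ are all negated, and neither they nor $Y(R)$ involve $\varepsilon_1$. Hence, with probability at least $\frac45\cdot\frac12\cdot\frac12=\frac15$, all three events hold, $Y(R)\ge V/2$, and $\varepsilon_1=1$.

In that case, $E_1$ gives $y_j=t_{gj}$ for $j\in L_g$. For $j\notin L_g$, inserting $g$ into $\sigma$ changes neither $F_j$ nor whether $j$ is free. Consequently,
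\begin{align*}
\ip{w_g}{y-r_g}&\ge\sum_{j\notin L_g}w_{gj}(y_j-r_{gj})
=X+Y(R)-\sum_{j\notin L_g}w_{gj}(r_{gj}-q_j)\\
&\ge-\frac{\Lambda_g}{200}+\frac V2-\sum_ja_{gj}|r_{gj}-q_j|=0.
\end{align*}
Thus the index $1$ is successful.
\end{proof}

\subsection{The Search Procedure}

\begin{restated}[Theorem~\ref{thm:upper} restated]
The active gates of a neural set $S$ of size $s$ and energy at most $e$ can be found, with probability at least $2/3$ on every input, by $O(\sqrt{en}\log^{3/2}n\log s)$ queries to conjunctions of literals and gates of $S$.
\end{restated}

The procedure below may read many variables, but it seldom sees one take its less likely value. Only these surprises cost queries, since a run of expected values can be checked by one conjunction. Charging only some of the answers is a standard way to bound the size of decision trees; compare~\cite{PI}.

\begin{proof}
Let $K=61e(\lceil\log n\rceil+1)$. If $K>n$, reading all variables is within the bound. Otherwise let $\delta=c/\sqrt{Kn}$, with $c$ from Lemma~\ref{lem:super}. There are finitely many trees of a given depth that use the allowed queries. By Yao's minimax principle~\cite{Yao}, it suffices to give, for each input distribution, a deterministic tree with error at most $1/3$.

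\smallskip
\noindent\emph{The procedure.}
At any moment, let $\mu$ be the input distribution conditioned on the answers so far. We ignore answers of probability zero. Let $p_g$ be the probability under $\mu$ that $g$ is active, and let $U$ be the set of gates with $p_g>0$ that have not been evaluated. Put
\[
\Phi=\sum_{g\in U}\sqrt{p_g}.
\]
If $\Phi<1/4$, stop and output the evaluated gates that were found active. Otherwise put $\pi_g=\sqrt{p_g}/\Phi$ for $g\in U$. The \emph{rare value} of $x_j$ is its less likely value under $\mu$, with ties broken arbitrarily. Let $q_j\le1/2$ be its probability, and let $r_{gj}$ be its probability given that $g$ is active. Apply the first possible rule below, and repeat.
\begin{enumerate}
\item[(a)] Evaluate a gate $g\in U$ with $\pi_g>\delta$.
\item[(b)] Read a variable $x_j$ with $0<q_j<1/n$.
\item[(c)] Read a variable $x_j$ with $q_j>0$ and $\E_{g\sim\pi}(\sqrt{r_{gj}}-\sqrt{q_j})^2>\delta q_j$.
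\end{enumerate}

Some rule always applies. Suppose not, and let $J=\{j:q_j>0\}$. Complement variables so that every rare value is $1$. The variables outside $J$ then vanish on the support of $\mu$, and we fix them to zero. Each gate $g\in U$ becomes a halfspace $\ip{w_g}{x}\ge\theta_g$ in $\mathbb R^J$. By convexity, it contains the conditional mean $r_g$. All hypotheses of Lemma~\ref{lem:super} hold, so a tame point lies in at least $K/5$ of these halfspaces. Lemma~\ref{lem:round} gives a Boolean input that activates at least $61e/60>e$ gates, a contradiction.

No gate is evaluated twice and no variable is read twice, so the procedure stops within $s+n$ steps. When it stops, the conditional probability that it has missed an active gate is at most $\sum_{g\in U}p_g\le\Phi^2<1/16$.

\smallskip
\noindent\emph{Charged steps.}
A step is \emph{charged} if it evaluates a gate or reads a rare value. We use primes for quantities after a step, and condition on the state before it. Since $\E p'_g=p_g$, concavity gives $\E\sqrt{p'_g}\le\sqrt{p_g}$. Thus $\E\Phi'\le\Phi$ under every rule. Rule (a) removes a gate from $U$, and so gives $\E\Phi'\le(1-\delta)\Phi$. When $x_j$ is read, Bayes' rule gives
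\[
\E\sqrt{p'_g}=\sqrt{p_g}\Bigl(\sqrt{r_{gj}q_j}+\sqrt{(1-r_{gj})(1-q_j)}\Bigr)
\le\sqrt{p_g}\Bigl(1-\tfrac12\bigl(\sqrt{r_{gj}}-\sqrt{q_j}\bigr)^2\Bigr).
\]
So rule (c), which is charged with probability $q_j$, gives $\E\Phi'\le(1-\delta q_j/2)\Phi$.

Let $\Psi=\ln(1+4\Phi)$. If $\Phi\ge1/4$ and $\E\Phi'\le(1-\tau)\Phi$, then
\[
\E\Psi'\le\ln(1+4\Phi-4\tau\Phi)\le\Psi-\frac{4\tau\Phi}{1+4\Phi}\le\Psi-\frac\tau2.
\]
Under rules (a) and (c), the expected decrease of $\Psi$ is therefore at least $\delta/4$ times the probability of a charge. Rule (b) does not increase $\Psi$ in expectation. It is used at most $n$ times, and is charged with probability less than $1/n$ each time. Since $0\le\Psi\le\ln(1+4s)$, the expected number of charged steps is at most
\[
N=1+\frac4\delta\ln(1+4s).
\]
We halt after $\lceil8N\rceil$ charged steps. By Markov's inequality, the total error is at most $1/16+1/8<1/3$.

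\smallskip
\noindent\emph{Simulation by threshold queries.}
From any state, imagine continuing the procedure as if no read returned a rare value, until it would stop or evaluate a gate. This determines a sequence of at most $n$ variables with predicted values. Whether a prefix of the predictions is correct is a conjunction of literals. Binary search with $\lceil\log(n+1)\rceil$ such queries finds the first wrong prediction or shows that there is none. With at most one further query to a gate, we have advanced through the next charged step or reached the end. The resulting tree has depth $O(N\log n)=O(\sqrt{en}\log^{3/2}n\log s)$.
\end{proof}

\section{Tightness of the Upper Bound}\label{sec:lower}

Both lower bounds use the fact that a leaf has a short description, even though the whole tree may not. With polynomially many random gates we can take a union bound over all possible leaves.

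\subsection{Randomized Trees}

\begin{restated}[Theorem~\ref{thm:lower} restated]
For large $n$ and $1\le z\le n/(50\ln n)$, there is a set $S$ of at most $n^3$ conjunctions that is a union of $z$ selective sets and satisfies $\Rl(f_S)=\Omega(\sqrt{zn/\log n})$.
\end{restated}

We show that every large cell has nearly as much mass under a distribution on $f_S^{-1}(1)$ as under $\nu$. This plan and its entropy estimate follow the lower bounds of~\cite{CMS} for communication and of~\cite{CGS} for parity decision trees.

\begin{proof}
Fix $z$ disjoint blocks of $m=\lfloor n/z\rfloor$ variables, and put
\[
\rho=5\sqrt{\frac{\ln n}{m}},\qquad k=\Bigl\lfloor\frac{z}{100\rho}\Bigr\rfloor,\qquad s=50kn^2.
\]
Since $m\ge n/(2z)\ge25\ln n$, we have $\rho\le1$ and $k=\Omega(\sqrt{zn/\log n})$. Also $z/\rho\le zm\le n$, so $s\le n^3$.

To draw a random conjunction $T$, choose a block uniformly, put each of its variables into a set $I$ independently with probability $\rho$, and require the variables in $I$ to take uniformly random values. Let $S$ consist of $s$ independent draws $T_1,\dots,T_s$.

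Two conjunctions from the same block are jointly satisfiable with probability $(1-\rho^2/2)^m\le n^{-12}$. So, with probability $1-o(1)$, the conjunctions of each block form a selective set. The expected fraction of inputs satisfying one conjunction is $(1-\rho/2)^m\le n^{-12}$. So, also with probability $1-o(1)$,
\begin{equation}\label{eq:mostlyzero}
\nu\bigl(f_S^{-1}(0)\bigr)\ge0.9.
\end{equation}

Fix a $k$-cell $A$ with $\nu(A)\ge2^{-2k}$, and let $X$ be uniform on $A$. Measuring entropy in nats, put $\Delta_j=\ln2-H(X_j\mid X_1,\dots,X_{j-1})$. These numbers are nonnegative, and their sum is $\ln(1/\nu(A))\le2k\ln2$. Conditioning reduces entropy, so
\[
|I|\ln2-H(X_I)\le\sum_{j\in I}\Delta_j.
\]
Each $j$ belongs to $I$ with probability at most $\rho/z$. The right-hand side therefore has expectation at most $0.02$. By Pinsker's and Jensen's inequalities, the total variation distance $\eta_I$ between $X_I$ and the uniform distribution satisfies $\E\eta_I\le0.1$.

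Let $\nu_T$ be uniform on the inputs satisfying $T$. If $T$ requires $x_I=a$, then $\nu_T(A)/\nu(A)=2^{|I|}\Pr[X_I=a]$. Averaging over $a$ and then over $I$ gives
\[
\E_T\min\{1,\nu_T(A)/\nu(A)\}=1-\E\eta_I\ge0.9.
\]
Put $\nu^*=\frac1s\sum_i\nu_{T_i}$. By Hoeffding's inequality,
\begin{equation}\label{eq:corrupt}
\nu^*(A)\ge0.8\,\nu(A)
\end{equation}
fails with probability at most $\exp(-s/50)=\exp(-kn^2)$. By Fact~\ref{fact:count}, with probability $1-o(1)$ it holds for all $k$-cells of measure at least $2^{-2k}$. Fix an $S$ with all the properties above.

In a deterministic tree of depth at most $k$, the leaves of measure less than $2^{-2k}$ have total measure at most $2^{-k}$. By~\eqref{eq:corrupt}, the set $Z$ of inputs on which the tree outputs zero satisfies $\nu^*(Z)\ge0.8(\nu(Z)-2^{-k})$. Suppose a randomized tree of depth $k$ computes $f_S$. Then $\E\nu(Z)\ge0.6$ by~\eqref{eq:mostlyzero}, so
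\[
\E\nu^*(Z)\ge0.8(0.6-2^{-k})>1/3.
\]
This is impossible, because $\nu^*$ is supported on $f_S^{-1}(1)$. Hence $\Rl(f_S)>k$.
\end{proof}

\subsection{Deterministic Trees}

\begin{restated}[Theorem~\ref{thm:det} restated]
For large $n$, some selective neural set $S$ of size $2n^2$ and weight one satisfies $\Dl(f_S)>n/100$.
\end{restated}

\begin{proof}
Choose $s=2n^2$ centers independently from $\nu$. For each center, take the gate that is active when $x$ is within Hamming distance $n/8$ of it. This gate has weights $\pm1$. Two centers are within distance $n/4$ with probability at most $\exp(-n/8)$, so the resulting set $S$ is selective with probability $1-o(1)$. Each gate is active on at most an $\exp(-n/8)$ fraction of the inputs, so $\nu(f_S^{-1}(0))\ge1/2$.

Let $k=\lfloor n/100\rfloor$, and fix a $k$-cell $A$ with $\nu(A)\ge2^{-k-1}$. By Fact~\ref{fact:conc}(i), a random center is farther than $n/8$ from $A$ with probability at most $2^{k+1}\exp(-n/64)$, which is at most $2^{-k}$ for large $n$. Thus $f_S$ vanishes on $A$ with probability at most $2^{-ks}=2^{-2kn^2}$. By Fact~\ref{fact:count}, we can choose a selective $S$ such that $f_S$ vanishes on no such cell.

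A tree of depth at most $k$ for $f_S$ would have a leaf labeled zero of measure at least $2^{-k-1}$. So no such tree exists.
\end{proof}

\section{Simulating Threshold Circuits}\label{sec:circuits}

\begin{restated}[Theorem~\ref{thm:circuits} restated]
An $e$-stacked circuit of size $s$ and depth $d$ has a randomized linear decision tree of depth $O(\sqrt{edn}\log^{3/2}n\log s)$. For large $n$ and $ed\le n/(50\ln n)$, some $e$-stacked circuit of size at most $n^3+1$, depth at most $d$, energy at most $e+1$ and weight one requires depth $\Omega(\sqrt{edn/\log n})$.
\end{restated}

\begin{proof}
For the upper bound we may assume $ed\le n$, since otherwise we can read all variables. Delete the output gate and all wires between gates. What remains is a neural set $S$ of energy at most $ed$. The deleted wires into non-output gates had non-positive weights, so every non-output gate that is active in the circuit is also active in $S$.

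Use Theorem~\ref{thm:upper} to find the at most $ed$ active gates of $S$. Evaluate the corresponding gates of the circuit in order of level, treating all other non-output gates as inactive, and then evaluate the output gate. Each evaluation is one threshold query, since the outputs of the lower gates are known by then. This adds at most $ed+1\le\sqrt{edn}+1$ queries.

For the lower bound, apply Theorem~\ref{thm:lower} with $z=e(d-1)\ge ed/2$. We arrange the $z$ selective sets as in the construction of Uchizawa and Abe~\cite{UA}. Put $e$ of them on each of $d-1$ levels, feed every gate into all gates on higher levels with weight $-1$, and let the output gate be the disjunction of all other gates.

The threshold of a conjunction equals the largest value of its linear form, so one active inhibitory input silences it. Hence only the lowest level containing a satisfied conjunction has active gates. The circuit is therefore $e$-stacked, has energy at most $e+1$, and computes $f_S$.
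\end{proof}

Two other cases follow directly from Theorem~\ref{thm:upper}. If only the first level of a circuit of energy $e$ reads the input variables, then that level determines the output, and the bound of Theorem~\ref{thm:upper} holds at every depth. The same bound holds for a linear classifier on top of one layer of real-weighted ReLU units of which at most $e$ are nonzero on any Boolean input. Once the nonzero units are known, the classifier is a single threshold query.

\section{Conclusions}\label{sec:concl}

For a selective neural set of polynomial size, the name of the active gate has $O(\log n)$ bits. In the worst case, finding it takes $\Theta(n)$ deterministic or $\widetilde\Theta(\sqrt n)$ randomized threshold queries. A router with polylogarithmically many queries must therefore rely on some property of the layer besides sparsity.

Two questions remain. First, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $O(\log^3n)$ for polynomial size, and we do not know the right logarithmic factor. Second, our upper bound does not cover all circuits of depth three or more. When higher levels read the input variables, a level need only be sparse on the inputs that produce a given activity pattern below it, and superposition may change that pattern. We do not know whether $\sqrt n\cdot\mathrm{poly}(e,d,\log s,\log n)$ queries suffice for every circuit of size $s$, depth $d$ and energy $e$.

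\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:round}}

After reflecting coordinates, we may assume that each $y_j$ lies in $\{0\}\cup[\frac1{2n},\frac12]$. Let $B=\lceil\log n\rceil$. If $y_j>0$, then $1/2\le2^By_j\le2^{B-1}$, so we can write
\[
2^By_j=\frac{k_j}2+\zeta_j
\]
with an integer $0\le k_j<2^B$ and $\zeta_j\in[1/4,3/4)$. If $y_j=0$, put $k_j=\zeta_j=0$. Let $d_t\in\{0,1\}^J$ list the $t$th binary digits of the numbers $k_j$. Then
\[
y=2^{-B}\zeta+\sum_{t=0}^{B-1}2^{t-B}\cdot\frac{d_t}2.
\]
This expresses $y$ as a convex combination of $B+1$ points with coordinates in $\{0\}\cup[1/4,3/4]$. Every halfspace containing $y$ contains one of them. So one of these points, say $p$, lies in at least $M/(B+1)$ of the halfspaces.

Let $x\in\{0,1\}^J$ have independent coordinates and mean $p$. It remains to show that $Z=\ip{w}{x-p}$ is nonnegative with probability at least $1/12$, for every $w$. We may assume $\E Z^2>0$. Every nonconstant coordinate has variance $\gamma=p_j(1-p_j)\ge3/16$, and hence fourth central moment $\gamma(1-3\gamma)\le3\gamma^2$. By independence, $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives
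\[
(\E|Z|)^2\ge\frac{(\E Z^2)^3}{\E Z^4}\ge\frac{\E Z^2}3.
\]
Since $\E Z=0$, the Cauchy--Schwarz inequality gives $\frac12\E|Z|=\E\max\{Z,0\}\le\sqrt{\E Z^2\cdot\Pr[Z>0]}$. Hence $\Pr[Z>0]\ge1/12$. \qed

\subsection{Proof of Claim~\ref{clm:prices}}

Let $U'$ be the set of gates $g$ with $a_{gj}>0$ for some $j$. For the other gates put $\beta_{gj}=0$; then (iii) holds for them with any choice of $P$. If $U'$ is empty, take $P=0$. Otherwise,
\[
\text{maximize }\sum_{g\in U'}\pi_g\ln\Lambda_g
\quad\text{subject to}\quad
\beta\in[0,1]^{U'\times J},\quad\sum_{g\in U'}\pi_g\beta_{gj}^2\le\frac1K\quad(j\in J).
\]
The feasible set is compact and convex, and the objective is concave and upper semicontinuous. Setting all entries to a small positive constant gives a strictly feasible point with finite objective. So a maximizer exists, it has $\Lambda_g>0$ for all $g\in U'$, and it satisfies the Karush--Kuhn--Tucker conditions. Property (i) is feasibility.

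Let $\lambda_j\ge0$ be the multiplier of the $j$th quadratic constraint. It vanishes unless that constraint is tight. The conditions say that
\[
D_{gj}=\frac{a_{gj}q_j}{\Lambda_g}-2\lambda_j\beta_{gj}
\]
is at most zero if $\beta_{gj}<1$, and at least zero if $\beta_{gj}>0$. With $P_j=2\lambda_j/q_j$, the first statement is (iii). The second gives
\[
0\le\sum_{g\in U'}\sum_{j}\pi_g\beta_{gj}D_{gj}
=\sum_{g\in U'}\pi_g-\sum_j\frac{2\lambda_j}K
\le1-\frac1K\sum_jP_jq_j,
\]
which is (ii). \qed

\subsection{Proof of Corollary~\ref{cor:sink}}

The tournaments in which a given vertex is a sink form a subcube, and these $m$ subcubes are disjoint. A subcube is a rectangle under every partition of the variables, so Fact~\ref{fact:yan} gives the communication bound.

For the lower bound, let $n=\lfloor m^{2/5}\rfloor$ and take the conjunctions $T_1,\dots,T_s$ from the proof of Theorem~\ref{thm:lower} with $z=1$. There $k\le\sqrt n/500$, so $s\le n^{5/2}/10$ and $s+n\le m$ for large $m$. Given $x\in\cube$, we define a tournament on the vertices $T_1,\dots,T_s$ and auxiliary vertices $A_1,\dots,A_{m-s}$.
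\begin{itemize}
\item The auxiliary vertices carry a fixed tournament without a sink.
\item If $T_i$ contains a literal of $x_j$, the edge between $T_i$ and $A_j$ points to $T_i$ exactly when that literal is true. All other edges between $T_i$ and auxiliary vertices point to $T_i$.
\item For each pair $T_i,T_{i'}$, fix a variable on which they conflict. Their edge points to the conjunction whose literal of that variable is true.
\end{itemize}
No auxiliary vertex is a sink, and $T_i$ is a sink exactly when $x$ satisfies it. So the tournament has a sink exactly when $f_S(x)=1$. Every edge direction is a constant or a literal of $x$, so a threshold query about the tournament is a threshold query about $x$. Therefore
\[
\Rl(\sink_m)\ge\Rl(f_S)=\Omega\bigl(\sqrt{n/\log n}\bigr)=\Omega\bigl(m^{1/5}/\sqrt{\log m}\bigr).
\]
This completes the proof. \qed

\end{document}
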